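\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\n}{\mathsf{n}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title[DRBSDEs with barriers meeting at maturity]{Doubly reflected BSDEs with barriers meeting at maturity: The exact penalty threshold for game options in inhomogeneous L\'evy markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

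\subjclass[2020]{Primary: 60H10, 60G40. Secondary: 60J55, 91G20.}
\keywords{Doubly reflected BSDE, Mokobodzki's condition, Inhomogeneous L\'evy process, American game option, Taut string}

\begin{abstract}
We consider the doubly reflected BSDE of a game option with payoff $g(S_t)$ and a cancellation penalty $\delta(t)$ that decreases to zero at maturity. The asset is driven by an inhomogeneous simple L\'evy process with a nondegenerate Gaussian part. We impose integrability conditions on the market coefficients, and the driver is stochastic Lipschitz with bounded integrated coefficients. We prove that the equation is solvable for every Lipschitz $g$ if and only if $\delta$ dominates a positive multiple of the remaining Gaussian variance. For every other penalty we construct a bounded Lipschitz $C^1$ payoff for which no semimartingale stays between the barriers, even with positive probability. For each continuous $g$ with compact support in $(0,\infty)$ we give a deterministic necessary and sufficient condition for solvability. At the critical penalty, it holds for all such $g$ in $W^{1,4}$, and the exponent $4$ cannot be lowered.
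\end{abstract}

\maketitle

\section{Introduction}

A doubly reflected backward stochastic differential equation (DRBSDE) keeps its state process between two barriers $L\le U$ by means of two increasing processes. These equations go back to Cvitani\'c and Karatzas \cite{CK}. They describe the values of Dynkin games and the prices of the game options of Kifer \cite{Kifer}. The state process is a semimartingale, so a solution can exist only if some semimartingale lies between the barriers. With suitable integrability, this requirement is Mokobodzki's condition, and it is also sufficient. See \cite{CK}, and Dumitrescu, Quenez and Sulem \cite{DQS} for filtrations with jumps.

There are two usual ways to produce such a semimartingale. One is to use a barrier itself. For Markovian barriers this is restrictive, since a function of Brownian motion is a semimartingale only if it is a difference of convex functions \cite{CJPS}. The other is due to Hamad\`ene and Hassani \cite{HH}, and was extended to jumps in \cite{HHO,HW}. It requires the barriers and their left limits to be strictly separated, including the left limits at the terminal time $T$.

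A different line of work characterizes the condition. In the Brownian case, Pham and Zhang \cite{PZ} showed that it is equivalent to the finiteness of a supremum over all partitions by stopping times. Klimsiak and Rzymowski \cite{KR26} recently obtained a quantitative characterization on an arbitrary filtered space. When the condition fails, one can work with the non-semimartingale solutions of \cite{Kl,KR24}. These results concern general barriers, and leave the condition to be decided in each concrete model. For the forward Skorokhod problem, barriers that meet were studied by Burdzy, Kang and Ramanan \cite{BKR}.

Elmansouri and Hdhiri \cite{EH} treat DRBSDEs driven by an inhomogeneous simple L\'evy process. In their application to game options, the barriers are continuous functions of the asset price $S$. They are strictly separated before $T$ and equal at $T$, which is hypothesis (H3$'$) of \cite{EH}. Neither of the two methods above covers this situation, and a Mokobodzki-type hypothesis (H4) is assumed in addition. We determine how much of (H4) can be dispensed with for the standard contract
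\begin{equation}\label{barriers}
L_t=g(S_t),\qquad U_t=g(S_t)+\delta(t),\qquad \xi=g(S_T),
\end{equation}
where the penalty $\delta(t)>0$ decreases to $0$ as $t\uparrow T$. Contracts with a time-dependent penalty also appear in numerical work, for instance with a put payoff in \cite{LP}.

Let $c_t$ be the variance rate of the Gaussian part of the driving process, and put $q(t)=\int_t^Tc_s\,ds$. We work under assumptions \textbf{(A1)}--\textbf{(A3)} below. They impose integrability of the market coefficients and, as in \cite[Section 5]{EH}, a bound on the integrated Lipschitz coefficients of the driver. Our results are the following.
\begin{itemize}
\item The DRBSDE is solvable for every Lipschitz $g$ if and only if
\begin{equation}\label{threshold}
\liminf_{t\uparrow T}\frac{\delta(t)}{q(t)}>0.
\end{equation}
If \eqref{threshold} holds, (H4) is automatic for Lipschitz payoffs (Theorem \ref{thm:lip}). If it fails, there is a bounded Lipschitz $C^1$ payoff for which every semimartingale leaves the band $[L,U]$ almost surely (Theorem \ref{thm:counter}).
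\item For a given continuous $g$ with compact support in $(0,\infty)$, the DRBSDE is solvable if and only if an explicit deterministic function of one variable is square integrable (Theorem \ref{thm:crit}). This function does not involve the driver or the jumps.
\item For compactly supported payoffs and $\delta$ comparable to $q$, the sharp Sobolev class for solvability is $W^{1,4}$, and the $L^1$ form of Mokobodzki's condition holds exactly when $g\in W^{1,2}$ (Corollary \ref{cor:sob}). We also find the exact condition on $\delta$ for compactly supported payoffs of class $C^a$, $a\in(0,2)\setminus\{1\}$ (Corollary \ref{cor:hold}).
\end{itemize}

When $c$ is constant, the penalty $\kappa(T-t)$ lies exactly on the threshold. Mollifying a Lipschitz payoff leads to the sufficient condition $\int_0^Tc_t\,\delta(t)^{-1}dt<\infty$, which this penalty violates. Indeed, for Lipschitz payoffs that also depend on time, existence can fail at this penalty (Proposition \ref{prop:time}). A fixed Lipschitz function, however, cannot oscillate substantially at all scales at once. We exploit this by replacing $g$ with the taut string between $g$ and $g+\delta(t)$.

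Taut strings and their minimality properties are classical; see \cite{DK,MG,Ov}. The identity in Lemma \ref{lem:string}(iv) is a form of the energy identity for the one-dimensional total variation flow. The packing estimate in Lemma \ref{lem:string}(v) is in the spirit of Dorronsoro \cite{Do} and Jones \cite{Jo}, and our maximal function arguments come from the theory of tent spaces \cite{CMS}. We prove the versions that we need.

Section \ref{sec:prel} describes the model. Section \ref{sec:exist} contains the a priori estimates, the existence theorem and the exact criterion. The counterexamples are constructed in Section \ref{sec:counter}. Section \ref{sec:app} applies the results to several classes of game options, and Section \ref{sec:persp} lists open questions.

\section{Preliminaries and assumptions}\label{sec:prel}

Fix $T>0$. Let $B$ be a Brownian motion, and let $N^{(1)},\dots,N^{(d)}$ be Poisson processes with deterministic intensities $\lambda^{(k)}_t\ge0$, all independent. Write $\widetilde N^{(k)}$ for the compensated processes and $(\F_t)_{t\le T}$ for the usual augmentation of the filtration generated by $B$ and the $N^{(k)}$. As in \cite{EH}, the risky asset is given by
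\[
dS_t=S_{t-}\,dX_t,\quad S_0>0,\qquad
X_t=\int_0^t\sqrt{c_s}\,dB_s+\sum_{k=1}^d\int_0^t\gamma^{(k)}_s\,d\widetilde N^{(k)}_s,
\]
with deterministic coefficients. Put $b_t=\sum_k\gamma^{(k)}_t\lambda^{(k)}_t$. We assume throughout:
\begin{itemize}
\item[\textbf{(A1)}] $c_t>0$, $\gamma^{(k)}_t>-1$, and
$\displaystyle\int_0^T\Big(c_t+\frac{b_t^2}{c_t}+\sum_k\big(1+|\gamma^{(k)}_t|^4\big)\lambda^{(k)}_t\Big)dt<\infty$.
\end{itemize}
The integrability holds for constant coefficients, and in particular in the Black--Scholes model. Under \textbf{(A1)}, $S$ has finitely many jumps, $\inf_tS_t>0$ a.s., and $\E[\sup_tS_t^4]<\infty$.

The function $q(t)=\int_t^Tc_s\,ds$ is continuous and strictly decreasing. Define $0=t_0<t_1<\cdots\uparrow T$ by
\[
q(t_j)=q_j:=2^{-j}q(0).
\]
We use the following notation.
\begin{itemize}
\item $\mathcal S^2$ is the space of adapted RCLL processes with $\E[\sup_t|Y_t|^2]<\infty$, and $\mathcal K^2$ is the set of its predictable nondecreasing elements starting at $0$.
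\item $\mathcal H^2$ and $\mathcal V^2_\lambda$ are the spaces of predictable processes with $\E\int_0^T|Z_t|^2dt<\infty$ and $\E\int_0^T\|V_t\|_\lambda^2dt<\infty$, where $\|v\|_\lambda^2=\sum_k|v^{(k)}|^2\lambda_t^{(k)}$.
\item $\TV(K)$ is the total variation of a process $K$ over its time interval.
\item $\n_\nu$ is the centered Gaussian density of variance $\nu$, and $\mathcal M$ is the Hardy--Littlewood maximal operator, which is bounded on $L^2(\R)$.
\item $I(y,r)=[y-r,y+r]$. For an interval $I$, $3I$ is the concentric interval of length $3|I|$.
\end{itemize}
The norm $\|\cdot\|_p$ refers to $\PP$ for random variables and to Lebesgue measure for functions. The constant $C$ may change from line to line.

Let $\ell^x_t$ be the local time of $S$ at $x$. If $u$ is Lipschitz and $u''$ is a locally finite measure, the Meyer--It\^o formula \cite[Ch.~IV, Section 7]{Pr} reads
\begin{equation}\label{ito}
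\begin{split}
du(S_t)={}&u'(S_{t-})S_{t-}\sqrt{c_t}\,dB_t+\sum_kV^{(k)}_td\widetilde N^{(k)}_t+D_t\,dt+\frac12\int u''(dx)\,d\ell^x_t,\\
V^{(k)}_t={}&u\big(S_{t-}(1+\gamma^{(k)}_t)\big)-u(S_{t-}),\qquad D_t=\sum_k\lambda^{(k)}_tV^{(k)}_t-b_tS_tu'(S_t).
\end{split}
\end{equation}
For a sequence $\mu=(\mu_j)_{j\ge0}$ of locally finite positive measures on $(0,\infty)$, set
\[
\Lambda^\mu_t=\sum_{j\ge0}\int\big(\ell^x_{t\wedge t_{j+1}}-\ell^x_{t\wedge t_j}\big)\mu_j(dx),
\qquad
\CC^\mu(y)=\sum_{j\ge0}\sqrt{q_j}\;\mu_j\big(I(y,\sqrt{q_j})\big).
\]
By Fubini's theorem, $\|\CC^\mu\|_1=2\sum_jq_j\mu_j(\R)$.

Finally, we recall the Garsia--Neveu lemma \cite[Ch.~VI, no.~99]{DM}. Let $K$ be continuous, adapted and nondecreasing, with $K_0=0$, and let $\zeta\ge0$ be a random variable. If $\E[K_T-K_\tau\,|\,\F_\tau]\le\E[\zeta\,|\,\F_\tau]$ for every stopping time $\tau$, then $\|K_T\|_p\le p\|\zeta\|_p$ for $1\le p<\infty$.

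\section{Doubly reflected BSDEs with meeting barriers: Existence results}\label{sec:exist}

\subsection{Presentation}
For the data \eqref{barriers} we study the equation
\begin{equation}\label{drbsde}
\left\{
\begin{aligned}
&Y_t=\xi+\int_t^Tf(s,Y_s,Z_s,V_s)\,ds+(K^+_T-K^+_t)-(K^-_T-K^-_t)\\
&\qquad\quad-\int_t^TZ_s\,dB_s-\sum_k\int_t^TV^{(k)}_sd\widetilde N^{(k)}_s,\\
&L\le Y\le U,\qquad\int_0^T(Y_{t-}-L_{t-})\,dK^+_t=\int_0^T(U_{t-}-Y_{t-})\,dK^-_t=0.
\end{aligned}
\right.
\end{equation}

\begin{definition}
The DRBSDE \eqref{drbsde} is \emph{solvable} if it is satisfied by some $(Y,Z,V,K^+,K^-)$ in $\mathcal S^2\times\mathcal H^2\times\mathcal V^2_\lambda\times\mathcal K^2\times\mathcal K^2$.
\end{definition}

\paragraph{Conditions on the data}
The following assumptions are in force from now on.
\begin{itemize}
\item[\textbf{(A2)}] The payoff $g:\R\to\R$ is continuous with at most linear growth. The penalty $\delta$ is continuous and nonincreasing on $[0,T]$, positive on $[0,T)$, and $\delta(T)=0$. We write $\delta_j=\delta(t_j)$.
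\item[\textbf{(A3)}] The driver $f$ is progressively measurable, and
\[
|f(t,y,z,v)-f(t,y',z',v')|\le\kappa_t|y-y'|+\theta_t|z-z'|+\varrho_t\|v-v'\|_\lambda
\]
for nonnegative progressive processes $\kappa,\theta,\varrho$. The process $\alpha^2=\kappa+\theta^2+\varrho^2$ is bounded away from $0$, the process $A_t=\int_0^t\alpha_s^2ds$ is bounded, and $\E\int_0^T|f(t,0,0,0)/\alpha_t|^2dt<\infty$.
\end{itemize}
Since $A$ is bounded, our solution space coincides with each of the weighted spaces $\mathfrak D^2_\beta$ of \cite{EH}. For $p\in\{1,2\}$, Mokobodzki's condition takes the following form.
\begin{itemize}
\item[$\mathbf{(M_p)}$] There is a process $\mathsf Y=\mathsf Y_0+\mathsf M+\mathsf K$ with $L\le\mathsf Y\le U$, where $\mathsf M$ is a local martingale and $\mathsf K$ is an adapted RCLL process with $\TV(\mathsf K)\in L^p$.
\end{itemize}
For $p=2$ the martingale $\mathsf M$ is square integrable, because $L,U\in\mathcal S^2$. Hypothesis (H4) of \cite{EH} is therefore $\mathbf{(M_2)}$ with a continuous $\mathsf K$.

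\begin{remark}
Some dependence on time is unavoidable in (H3$'$). The variable $S_T$ has a positive density on $(0,\infty)$, so two continuous functions that agree at $S_T$ a.s.\ agree on $(0,\infty)$. The barriers \eqref{barriers} are the simplest ones that are strictly separated before $T$ and equal at $T$.
\end{remark}

The next statement is classical for Lipschitz drivers; compare \cite[Theorem 3.8]{EH}.

\begin{proposition}\label{prop:moko}
The DRBSDE \eqref{drbsde} is solvable if and only if $\mathbf{(M_2)}$ holds.
\end{proposition}

\begin{proof}
If $\E\int_0^T|\varphi_t/\alpha_t|^2dt<\infty$, then $\int_0^T|\varphi_t|dt\in L^2$, because $A_T$ is bounded. Applying this to $\varphi=f(\cdot,Y,Z,V)$ shows that the state process of a solution satisfies $\mathbf{(M_2)}$.

Conversely, $\mathbf{(M_2)}$ places a difference of two nonnegative supermartingales of $\mathcal S^2$ between the barriers. When the driver is a process $\varphi$ as above, a solution is then given by the construction with two coupled Snell envelopes in \cite{CK} and \cite[Section 3]{DQS}. That construction uses the filtration only through martingale representation, which holds here.

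For a general driver, freeze $(y,z,v)$ in $f$ and solve. Use the squared norm
\[
\E\int_0^Te^{\beta A_t}\big(\alpha_t^2Y_t^2+Z_t^2+\|V_t\|_\lambda^2\big)dt.
\]
By It\^o's formula and the Skorokhod conditions, the solutions for two driver processes $\varphi,\varphi'$ are at squared distance at most $(\beta-1)^{-1}\E\int_0^Te^{\beta A_t}|(\varphi_t-\varphi'_t)/\alpha_t|^2dt$. Moreover,
\[
(\kappa|y|+\theta|z|+\varrho\|v\|_\lambda)^2\le\alpha^2(\alpha^2y^2+z^2+\|v\|_\lambda^2).
\]
The solution map is therefore a contraction for $\beta>2$, and its fixed point solves \eqref{drbsde}.
\end{proof}

\subsection{A priori estimates}
We begin with the deterministic part. Let $g$ be continuous and constant on each side of a compact interval $J$, and let $\varepsilon>0$. By weak compactness, $\int_\R|h'|^2$ attains its minimum over the locally absolutely continuous functions $h$ with $g\le h\le g+\varepsilon$. By strict convexity, any two minimizers differ by a constant. The least minimizer is the \emph{taut string} $h_\varepsilon$. We put
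\[
\Theta_g(\varepsilon)=|h_\varepsilon''|(\R).
\]
An integral of $|g'|^2$ is understood to be infinite if $g$ is not absolutely continuous on its domain of integration.

\begin{lemma}\label{lem:string}
The taut strings have the following properties.
\begin{itemize}
\item[(i)] $h_\varepsilon$ is constant on each side of $J$, and $h_\varepsilon''$ is a finite measure of total mass zero. Its negative part is carried by $\{h_\varepsilon=g\}$ and its positive part by $\{h_\varepsilon=g+\varepsilon\}$.
\item[(ii)] $0\le h_\eta-h_\varepsilon\le\eta-\varepsilon$ for $\varepsilon\le\eta$. If $g$ is $1$-Lipschitz, so is $h_\varepsilon$.
\item[(iii)] $\Theta_g(\varepsilon)=\min\{|u''|(\R):g\le u\le g+\varepsilon\}$. In particular, $\Theta_g$ is nonincreasing.
\item[(iv)] $\int_0^\infty\Theta_g(\varepsilon)\,d\varepsilon=\int_\R|g'|^2$.
\item[(v)] For every bounded interval $I$ of positive length, and $\varepsilon_i=2^{-i}\varepsilon$,
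\[
\sum_{i\ge0}\varepsilon_i\,|h''_{\varepsilon_i}|(I)\le2\int_{3I}|g'|^2+\frac{6\varepsilon^2}{|I|}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $h=h_\varepsilon$.

(i) Extending $h|_J$ by constants preserves the constraint, and lowers the energy unless $h$ is already constant on each side of $J$. One-sided variations give $h''\le0$ on $\{h<g+\varepsilon\}$ and $h''\ge0$ on $\{h>g\}$. These two open sets cover $\R$, which proves (i).

(ii) Let $\tilde h$ be the taut string of a pair $(\tilde g,\tilde\varepsilon)$ with $g\le\tilde g$ and $g+\varepsilon\le\tilde g+\tilde\varepsilon$. Then $h\wedge\tilde h$ and $h\vee\tilde h$ are admissible for the first and second problem respectively, and their energies have the same sum as those of $h$ and $\tilde h$. Hence $h\wedge\tilde h$ is a minimizer, and $h\le\tilde h$. Comparing $(g,\varepsilon)$, $(g,\eta)$ and $(g+\eta-\varepsilon,\varepsilon)$ gives the first claim. Comparing $(g(\cdot+y),\varepsilon)$ with $(g+|y|,\varepsilon)$ gives the second.

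(iii) We prove a local statement. Let $I$ be a compact interval, let $u''$ be a locally finite measure, and suppose that $g\le u\le g+\varepsilon$ on $3I$. We claim that
\begin{equation}\label{localmin}
|h''|(I)\le|u''|(3I)+4\varepsilon/|I|.
\end{equation}
Put $w=u-h$, so that $|w|\le\varepsilon$ on $3I$. Apply the mean value theorem for functions with one-sided derivatives in the two outer thirds of $3I$. It gives interior points $x_-$ and $x_+$ of these thirds, at each of which some number of modulus at most $2\varepsilon/|I|$ lies between the two one-sided derivatives of $w$.

The sets $F_-=\{h=g\}\cap[x_-,x_+]$ and $F_+=\{h=g+\varepsilon\}\cap[x_-,x_+]$ are compact and disjoint. Let $\chi=\pm1$ on $F_\pm$. Extend $\chi$ continuously, making it affine on the bounded complementary intervals and constant on the unbounded ones. If both sets are empty, take $\chi=0$. Since $F_-$ and $F_+$ are at positive distance, $\chi''$ is a finite sum of point masses. These masses are positive on $F_-$, where $w\ge0$, and negative on $F_+$, where $w\le0$. Thus $\int w\,d\chi''\ge0$.

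For an interval $I'$ with endpoints $x_\pm$, two integrations by parts give
\[
\int_{I'}\chi\,dw''=\chi(x_+)w'(x_+)-\chi(x_-)w'(x_-)+\int w\,d\chi''.
\]
Here the derivative at an endpoint is the outer one if that endpoint belongs to $I'$, and the inner one otherwise. Include or exclude each endpoint so that its boundary term is at least $-2\varepsilon/|I|$. By (i), $\int_{I'}\chi\,dh''=|h''|(I')$. As $|\chi|\le1$, this proves \eqref{localmin}. Letting $I\uparrow\R$ proves (iii).

(iv) Put $e(\varepsilon)=\int|h_\varepsilon'|^2$, and let $k=h_\eta$ with $\eta>\varepsilon$. Integration by parts gives
\[
e(\varepsilon)-e(\eta)=\int(k-h)\,dh''+\int(k-h)\,dk''.
\]
By (ii), $k-h=0$ on $\{k=g\}$ and $k-h=\eta-\varepsilon$ on $\{k=g+\eta\}$. By (i), the second integral therefore equals $\frac12(\eta-\varepsilon)\Theta_g(\eta)$. The first is at most $\frac12(\eta-\varepsilon)\Theta_g(\varepsilon)$, and it exceeds the second by $\int|k'-h'|^2\ge0$. Hence
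\[
(\eta-\varepsilon)\Theta_g(\eta)\le e(\varepsilon)-e(\eta)\le(\eta-\varepsilon)\Theta_g(\varepsilon).
\]
Since $e$ vanishes for large arguments, $e(\varepsilon)=\int_\varepsilon^\infty\Theta_g$. Now $e(\varepsilon)\le\int|g'|^2$, and $h_\varepsilon\to g$ uniformly as $\varepsilon\downarrow0$. Lower semicontinuity of the energy gives $e(0+)=\int|g'|^2$.

(v) We may take $I$ compact. Let $\tilde g$ be the continuous function equal to $g$ on $3I$ and constant on each side of it. Using the taut strings of $\tilde g$ in \eqref{localmin} gives $|h''_{\varepsilon_i}|(I)\le\Theta_{\tilde g}(\varepsilon_i)+4\varepsilon_i/|I|$. By (iii) and (iv),
\[
\sum_i\varepsilon_i\Theta_{\tilde g}(\varepsilon_i)\le2\int_0^\infty\Theta_{\tilde g}=2\int_{3I}|g'|^2.
\]
Since $4\sum_i\varepsilon_i^2\le6\varepsilon^2$, the proof is complete.
\end{proof}

The next proposition converts bounds on curvature into bounds on local times.

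\begin{proposition}\label{prop:lt}
Let $p\in\{1,2\}$ and let $J\subset(0,\infty)$ be a compact interval. There are $C$ and $j_0$, depending only on $J$ and the market, such that {\rm(i)} and {\rm(ii)} hold whenever all $\mu_j$ are carried by $J$.
\begin{itemize}
\item[(i)] $\|\Lambda^\mu_T\|_p\le C\|\CC^\mu\|_p$. Also $\|\CC^{\mu'}\|_p\le C\|\CC^\mu\|_p$ for the shifted sequence $\mu'_j=\mu_{j+1}$.
\item[(ii)] If $\mu_j=0$ for $j<j_0$, then $\|\CC^\mu\|_p\le C\|\Lambda^\mu_T\|_p$.
\end{itemize}
The following holds without any restriction on the supports.
\begin{itemize}
\item[(iii)] Suppose that $\sum_{k\ge j}q_k\mu_k(I)\le C_0(|I|+q_j^2/|I|)$ for some $C_0$, all $j$ and all compact intervals $I\subset(0,\infty)$. Then $\Lambda^\mu_T\in L^2$.
\end{itemize}
\end{proposition}

\begin{proof}
All the bounds below are uniform under truncation of $\mu$. By monotone convergence, we may assume that only finitely many $\mu_j$ are nonzero and that they have compact support.

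\emph{Step 1: changing the kernel.} Let $\rho_j$ be even functions with $0\le\rho_j\le C_1\n_{C_1q_j}$. We claim that
\begin{equation}\label{aperture}
\Big\|\sum_jq_j\,\rho_j*\mu_j\Big\|_p\le C\|\CC^\mu\|_p,
\end{equation}
with $C$ depending on $C_1$. For $p=1$ this is Fubini's theorem. For $p=2$, take $\psi\ge0$. We have $\rho_j*\psi(x)\le C\mathcal M\psi(y)$ for all $y\in I(x,\sqrt{q_j})$. Averaging over $y$ gives
\[
\sum_jq_j\int\rho_j*\psi\,d\mu_j\le C\int\CC^\mu\,\mathcal M\psi,
\]
and \eqref{aperture} follows by duality. The choice $\rho_j=\sqrt{2/q_j}\,\mathbf 1_{I(0,\sqrt{2q_j})}$ proves the assertion on shifts.

\emph{Step 2: the process without jumps.} In Steps 2--4 we replace $S$ by
\[
S^y_t=y\exp\Big(\int_0^t\sqrt{c_s}\,dB_s-\int_0^t(b_s+\tfrac12c_s)\,ds\Big),\qquad y>0.
\]
For $s<t$, the variable $\log(S_t/S_s)$ is Gaussian with variance $\nu=q(s)-q(t)$. By \textbf{(A1)} and the Cauchy--Schwarz inequality, the square of its mean is at most $C\nu$. The transition density $\pi_{s,t}$ therefore satisfies
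\begin{equation}\label{gauss}
C^{-1}\n_{\nu/2}\big(\log(x/z)\big)\le x\,\pi_{s,t}(z,x)\le C\,\n_{2\nu}\big(\log(x/z)\big).
\end{equation}
Moreover,
\[
\E[\ell^x_t-\ell^x_s\,|\,S_s=z]=\int_s^tc_r\,x^2\pi_{s,r}(z,x)\,dr.
\]
This holds for almost every $x$ by the occupation formula, and then for every $x>0$ by Tanaka's formula and continuity. For $s\in[t_j,t_{j+1})$ and $k\ge j$ we obtain
\begin{equation}\label{kernel}
\E\big[\ell^x_{t_{k+1}}-\ell^x_{t_k\vee s}\,\big|\,S_s=z\big]\le Cq_k\,x\,\n_{2q_j}\big(\log(x/z)\big).
\end{equation}
Indeed, $q(s)-q(r)\le q_j$, and the integral of $c_r(q(s)-q(r))^{-1/2}$ over $[t_k\vee s,t_{k+1}]$ is at most $4q_k/\sqrt{q_j}$. For $k\le j+1$ this follows by direct integration. For $k\ge j+2$ it follows from $q(s)-q(r)\ge q_j/4$.

Consequently the potential $\Phi(s,z)=\E[\Lambda^\mu_T-\Lambda^\mu_s\,|\,S_s=z]$ satisfies
\begin{equation}\label{potential}
\Phi(s,z)\le C\sum_{k\ge j}q_k\int x\,\n_{2q_j}\big(\log(x/z)\big)\,\mu_k(dx),\qquad s\in[t_j,t_{j+1}).
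\end{equation}

\emph{Step 3: upper bounds.} Suppose that the $\mu_j$ are carried by $J$. By \eqref{kernel} with $s=0$, we have $\E[\ell^x_{t_{k+1}}-\ell^x_{t_k}]\le Cq_k$ for $x\in J$, uniformly in $y$. This gives the bound in (i) for $p=1$.

For $x,z\in J$ we have $\n_{2q_j}(\log(x/z))\le C\n_{C_1q_j}(x-z)$, with $C_1$ depending on $J$. Since $d\ell^z$ is carried by $\{S=z\}$,
\[
\E[(\Lambda^\mu_T)^2]=2\,\E\int_0^T\Phi(s,S_s)\,d\Lambda^\mu_s
\le C\sum_{j\le k}q_jq_k\iint\n_{C_1q_j}(x-z)\,\mu_j(dz)\mu_k(dx).
\]
For $k\ge j$ we have $\n_{C_1q_j}\le\sqrt2\,\n_{C_1q_j}*\n_{C_1q_k}$. The right-hand side is thus at most $C\|\sum_jq_j\n_{C_1q_j}*\mu_j\|_2^2$. By \eqref{aperture}, the bound in (i) holds for $p=2$, uniformly in $y$.

Under the hypothesis of (iii), put $r=\sqrt{q_j}$ and $x_i=ze^{ir}$ for $i\in\mathbb Z$. The length of $[x_i,x_{i+1}]$ is comparable to $rx_i$. Splitting \eqref{potential} over these intervals gives
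\[
\Phi(s,z)\le C\sum_{i\in\mathbb Z}\frac{x_i}{r}\,e^{-i^2/8}\Big(rx_i+\frac{r^3}{x_i}\Big)\le C(1+z^2).
\]
The strong Markov property and the Garsia--Neveu lemma with $\zeta=C(1+\sup_tS_t^2)$ give $\|\Lambda^\mu_T\|_2\le C(1+y^2)$.

\emph{Step 4: the lower bound.} Take $y=S_0$, and choose $j_0\ge1$ with $\sqrt{q_{j_0}}\le\frac12\min J$. Let $j\ge j_0$, $t\in[t_j,t_{j+1}]$ and $x\in J$. By \eqref{gauss}, $\pi_{0,t}(S_0,x)\ge1/C$, and $\pi_{t,T}(x,x')\ge1/(C\sqrt{q_j})$ for $x'\in I(x,\sqrt{q_j})$. For $\psi\ge0$, the Markov property gives
\[
\E[\psi(S_T)\Lambda^\mu_T]=\sum_j\int\mu_j(dx)\int_{t_j}^{t_{j+1}}c_tx^2\pi_{0,t}(S_0,x)\int\pi_{t,T}(x,x')\psi(x')\,dx'\,dt\ge\frac1C\int\psi\,\CC^\mu.
\]
The density of $S_T$ is bounded, so the bound in (ii) follows by duality.

\emph{Step 5: restoring the jumps.} The event that there is no jump has positive probability and is independent of $B$. On it $S=S^{S_0}$, so Step 4 proves (ii).

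Now condition on the Poisson processes, and let $n$ be their total number of jumps. Put $y_0=S_0$, and let $y_i$ be $y_{i-1}$ times the factor $1+\Delta X$ of the $i$th jump. Between consecutive jumps, $S$ coincides with one of the processes $S^{y_i}$, and so do the increments of their local times. Hence $\Lambda^\mu_T$ is at most the sum of the corresponding functionals of $S^{y_0},\dots,S^{y_n}$. By Step 3 and the conditional Minkowski inequality, (i) and (iii) follow once $\sum_{i=0}^n(1+y_i^2)\in L^2$. This sum is at most $(1+S_0^2)\prod(2+(1+\Delta X)^2)$, the product being over the jumps. The second moment of the product is
\[
\exp\Big(\sum_k\int_0^T\big[(2+(1+\gamma^{(k)}_t)^2)^2-1\big]\lambda^{(k)}_t\,dt\Big)<\infty.\qedhere
\]
\end{proof}

We record one consequence. Let $u$ be constant on each side of $J$, with $u''$ a finite measure. The occupation formula, part (i) with $p=1$, and the identity $\int|u'|^2=-\int u\,du''$ give
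\begin{equation}\label{energy}
\E\int_{t_j}^{t_{j+1}}c_tS_t^2|u'(S_t)|^2dt\le Cq_j\int|u'|^2\le Cq_j\|u\|_\infty|u''|(\R).
\end{equation}

\subsection{Existence via taut strings}
We construct the semimartingale by choosing one function on each interval $[t_j,t_{j+1}]$ and interpolating.

\begin{lemma}\label{lem:glue}
Let $p\in\{1,2\}$. Let $u_j$ be Lipschitz functions, with $u_j''$ locally finite measures, such that
\[
g\le u_j\le g+\delta_{j+1},\qquad\sum_j\|u_{j+1}-u_j\|_\infty<\infty,\qquad\Lambda^\mu_T\in L^p\ \text{ for }\ \mu_j=|u_j''|+|u_{j+1}''|.
\]
Assume also one of the following:
\begin{itemize}
\item[(a)] all $u_j$ are $1$-Lipschitz;
\item[(b)] all $u_j$ are constant on each side of one compact interval $J\subset(0,\infty)$, and $\sum_jq_j|u_j''|(\R)<\infty$.
\end{itemize}
Then $\mathbf{(M_p)}$ holds with a continuous $\mathsf K$.
\end{lemma}

\begin{proof}
Let $u(t,x)$ be affine in $t$ on each $[t_j,t_{j+1}]$, with $u(t_j,\cdot)=u_j$. Put $\mathsf Y_t=u(t,S_t)$ for $t<T$, and $\mathsf Y_T=\xi$. Then $L\le\mathsf Y\le U$, and $\mathsf Y_{T-}=\xi$ a.s. On $[0,T)$ the process $\mathsf Y$ has the decomposition \eqref{ito}, with $u(t,\cdot)$ in place of $u$ and an additional term $\partial_tu(t,S_t)\,dt$. The variation of this term is at most $\sum_j\|u_{j+1}-u_j\|_\infty$. The variation of the local time term is at most $\frac12\Lambda^\mu_T$.

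The variable $Q=\int_0^Tc_tS_t^2|\partial_xu(t,S_t)|^2dt$ is integrable. This is clear in case (a). In case (b) the $u_j$ are uniformly bounded, and it follows from \eqref{energy}. Furthermore $|V^{(k)}_t|\le|\gamma^{(k)}_t|S_{t-}$ in case (a), and $V^{(k)}$ is bounded in case (b). The martingale part is therefore square integrable, and
\begin{equation}\label{drift}
\int_0^T|D_t|\,dt\le\sum_k\int_0^T\lambda^{(k)}_t|V^{(k)}_t|\,dt+\Big(\int_0^T\frac{b_t^2}{c_t}\,dt\Big)^{1/2}Q^{1/2}\in L^2.
\end{equation}
All terms converge as $t\uparrow T$, so the decomposition extends to $[0,T]$.
\end{proof}

\subsubsection{Lipschitz payoffs}

\begin{theorem}\label{thm:lip}
Assume \textbf{(A1)}--\textbf{(A3)} and \eqref{threshold}. For every Lipschitz function $g$, hypothesis {\rm(H4)} holds and the DRBSDE \eqref{drbsde} is solvable.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:moko} it suffices to prove (H4). Dividing $g$ and $\delta$ by a constant, we may assume that $g$ is $1$-Lipschitz. By \eqref{threshold} and \textbf{(A2)}, there is $\eta>0$ such that $\delta\ge\eta q$ on $[0,T]$. Put $\varepsilon_j=\eta q_{j+1}\le\delta_{j+1}$.

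Let $g_n(x)=g((-n)\vee x\wedge n)$. The taut strings of $g_n$ of width $\varepsilon_j$ are $1$-Lipschitz. Along a subsequence of $n$ they converge locally uniformly, for every $j$, to $1$-Lipschitz functions $u_j$ with $g\le u_j\le g+\varepsilon_j$. Total variation on open intervals is lower semicontinuous, so Lemma \ref{lem:string}(v) gives
\[
\sum_{k\ge j}\varepsilon_k|u_k''|(I)\le6|I|+6\varepsilon_j^2/|I|
\]
for bounded open intervals $I$, and hence for compact ones. By Proposition \ref{prop:lt}(iii), $\Lambda^\mu_T\in L^2$ for $\mu_j=|u_j''|+|u_{j+1}''|$. Since $\|u_{j+1}-u_j\|_\infty\le\varepsilon_j$, Lemma \ref{lem:glue}(a) applies.
\end{proof}

\subsubsection{A necessary and sufficient condition}
Let $g$ be continuous with compact support in $(0,\infty)$, and let $h_\varepsilon$ be its taut strings. Define
\[
\CC_{g,\delta}(y)=\sum_{j\ge0}\sqrt{q_j}\;|h''_{\delta_j}|\big([y-\sqrt{q_j},\,y+\sqrt{q_j}]\big),\qquad y\in\R.
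\]

\begin{theorem}\label{thm:crit}
Assume \textbf{(A1)}--\textbf{(A3)}, and let $g$ have compact support in $(0,\infty)$.
\begin{itemize}
\item[(i)] The DRBSDE \eqref{drbsde} is solvable if and only if $\CC_{g,\delta}\in L^2(\R)$. This is also equivalent to {\rm(H4)}.
\item[(ii)] Condition $\mathbf{(M_1)}$ holds if and only if $\int_0^Tc_t\,\Theta_g(\delta(t))\,dt<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\|\CC_{g,\delta}\|_1=2\sum_jq_j\Theta_g(\delta_j)$, and by monotonicity
\[
\tfrac12q_j\Theta_g(\delta_j)\le\int_{t_j}^{t_{j+1}}c_t\Theta_g(\delta(t))\,dt\le q_{j+1}\Theta_g(\delta_{j+1}).
\]
So the integral in (ii) is finite exactly when $\CC_{g,\delta}\in L^1$. By Proposition \ref{prop:moko}, it remains to prove the following two implications for $p\in\{1,2\}$. Let $J\subset(0,\infty)$ be a compact interval containing the support of $g$.

\medskip
\noindent\textbf{Part 1: if $\CC_{g,\delta}\in L^p$, then $\mathbf{(M_p)}$ holds with a continuous $\mathsf K$.}

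Take $u_j=h_{\delta_{j+1}}$. By Lemma \ref{lem:string}(ii), $\sum_j\|u_{j+1}-u_j\|_\infty\le\delta_0$. The sequence $\mu_j=|u_j''|+|u_{j+1}''|$ is a sum of two shifts of $(|h''_{\delta_j}|)_j$, so $\Lambda^\mu_T\in L^p$ by Proposition \ref{prop:lt}(i). The function $\CC_{g,\delta}$ has bounded support, so it is in $L^1$, and $\sum_jq_j|u_j''|(\R)<\infty$. Lemma \ref{lem:glue}(b) applies.

\medskip
\noindent\textbf{Part 2: if $\mathbf{(M_p)}$ holds, then $\CC_{g,\delta}\in L^p$.}

Let $\mathsf Y=\mathsf Y_0+\mathsf M+\mathsf K$ be as in $\mathbf{(M_p)}$. Fix $n>j_0$. Let $\mu_j=|h''_{\delta_j}|$ for $j_0\le j<n$, and $\mu_j=0$ otherwise. Put $m_n=\|\CC^\mu\|_p$, which is finite. We work on $[t_{j_0},t_n]$, and all constants are independent of $n$. Define
\[
\widehat Y_t=h_{\delta_j}(S_t),\qquad\widehat U_t=L_t+\delta_j,\qquad t\in[t_j,t_{j+1}).
\]
Both $\mathsf Y$ and $\widehat Y$ lie between $L$ and $\widehat U$. By \eqref{ito},
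\[
d\widehat Y=d\widehat M+d\widehat D-d\widehat K^++d\widehat K^-.
\]
Here $\widehat M$ is a martingale, and $\widehat D$ collects the drifts $D_t\,dt$ and the jumps at the times $t_j$. The continuous nondecreasing processes $\widehat K^+$ and $\widehat K^-$ are the local time terms of the negative and positive parts of the measures $h''_{\delta_j}$. Their sum is $\widehat K=\frac12\Lambda^\mu$. By Lemma \ref{lem:string}(i), $d\widehat K^+$ is carried by $\{\widehat Y=L\}$, and $d\widehat K^-$ by $\{\widehat Y=\widehat U\}$.

By Lemma \ref{lem:string}(ii), the jumps of $\widehat D$ have total size at most $\delta_0$. We estimate its drift as in \eqref{drift}, using \eqref{energy}. Since $\CC^\mu$ is supported in a fixed bounded set,
\begin{equation}\label{lower-order}
\|\TV(\widehat D)\|_2\le C\big(1+\|\CC^\mu\|_1^{1/2}\big)\le C(1+\sqrt{m_n}).
\end{equation}

Put $\sigma_0=t_{j_0}$ and
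\[
\sigma_{2i+1}=\inf\{t\ge\sigma_{2i}:\widehat Y_t=L_t\}\wedge t_n,\qquad
\sigma_{2i+2}=\inf\{t\ge\sigma_{2i+1}:\widehat Y_t=\widehat U_t\}\wedge t_n.
\]
The process $(\widehat Y-L)/(\widehat U-L)$ is RCLL. Hence the infima smaller than $t_n$ are attained, and a.s.\ $\sigma_i=t_n$ for large $i$. Let $H=(-1)^{i+1}$ on $(\sigma_i,\sigma_{i+1}]$. The process $\widehat K^+$ is constant on the intervals where $H=-1$, and $\widehat K^-$ is constant on those where $H=1$. Therefore $H\,d(\widehat K^+-\widehat K^-)=d\widehat K$.

Let $\Gamma=\mathsf Y-\widehat Y$, so that $|\Gamma|\le\delta_0$. If $i\ge1$ and $\sigma_i<t_n$, then $\Gamma_{\sigma_i}\ge0$ for odd $i$ and $\Gamma_{\sigma_i}\le0$ for even $i$. Split $\int_s^tH\,d\Gamma$ at the times $\sigma_i$. Every piece other than the first and the last is nonpositive, so the integral is at most $4\delta_0$. Thus, for $t_{j_0}\le s\le t\le t_n$,
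\[
\widehat K_t-\widehat K_s\le\zeta-\int_s^tH\,d(\mathsf M-\widehat M),\qquad\zeta=4\delta_0+\TV(\mathsf K)+\TV(\widehat D).
\]
Localization and monotone convergence give $\E[\widehat K_{t_n}-\widehat K_\tau\,|\,\F_\tau]\le\E[\zeta\,|\,\F_\tau]$ for every stopping time $\tau$ with values in $[t_{j_0},t_n]$. By Proposition \ref{prop:lt}(ii), the Garsia--Neveu lemma and \eqref{lower-order},
\[
m_n\le C\|\widehat K_{t_n}\|_p\le C\|\zeta\|_p\le C(1+\sqrt{m_n}).
\]
So $(m_n)$ is bounded. The first $j_0$ terms of $\CC_{g,\delta}$ are bounded and have bounded support. Monotone convergence now gives $\CC_{g,\delta}\in L^p$.
\end{proof}

\section{Non-existence below the threshold}\label{sec:counter}

We now show that \eqref{threshold} cannot be weakened in Theorem \ref{thm:lip}, even if all integrability requirements on the solution are dropped. The obstruction is that a semimartingale cannot follow a rapidly oscillating function of $S$.

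\begin{lemma}\label{lem:osc}
Let $s_n<T$ with $s_n\to T$, and define $s_n'$ by $q(s_n')=q(s_n)/2$. Let $a_n,r_n>0$ and $G_n\in C^2(\R)$ satisfy
\[
a_n\to0,\qquad\inf_n\frac{a_nq(s_n)}{r_n^2}>0,\qquad|G_n'|\le1,\qquad q(s_n)\|G_n''\|_\infty\to0.
\]
For every semimartingale $\mathsf Y$ on $[0,T]$, the probability of the event
\[
E_n=\big\{|\mathsf Y_t-G_n(S_t)-a_n\cos(S_t/r_n)|\le a_n/2\ \text{ for all }t\in[s_n,s_n']\big\}
\]
tends to zero.
\end{lemma}

\begin{proof}
Let $\Omega_n$ be the event that no Poisson process jumps in $[s_n,T]$. Then $\PP(\Omega_n)\to1$. For fixed $n$, define the stopping times
\[
\tau_0=\inf\{t\ge s_n:S_t\in\pi r_n\mathbb Z\},\qquad
\tau_{i+1}=\inf\{t\ge\tau_i:S_t\in\pi r_n\mathbb Z\setminus\{S_{\tau_i}\}\},
\]
with $\inf\emptyset=\infty$. Let $R_n$ be the number of $i\ge1$ with $\tau_i\le s_n'$. Let $H^n=-\cos(S_{\tau_i}/r_n)\in\{-1,1\}$ on $(\tau_i,\tau_{i+1}]\cap(s_n,s_n']$, and $H^n=0$ elsewhere. Put
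\[
W_n=\int_0^TH^n\,d\big(\mathsf Y-G_n(S)\big).
\]

The predictable processes $H^n$ are bounded by $1$ and tend to $0$ pointwise. By dominated convergence for stochastic integrals \cite[Ch.~IV, Theorem 32]{Pr}, both $\int H^nd\mathsf Y$ and $\int H^nG_n'(S_-)\,dS$ tend to $0$ in probability. On $\Omega_n$, the remaining term in It\^o's formula is at most $q(s_n)\|G_n''\|_\infty\sup_tS_t^2$ in modulus. Hence $W_n\to0$ in probability.

On $\Omega_n$, the points $S_{\tau_i}$ and $S_{\tau_{i+1}}$ are adjacent in the lattice $\pi r_n\mathbb Z$, so the cosine changes sign from one to the other. On $E_n\cap\Omega_n$, each completed step therefore contributes at least $2a_n-a_n$ to $W_n$. The unfinished step contributes at least $-a_n$. Thus
\begin{equation}\label{gain}
W_n\ge a_n(R_n-1)\quad\text{on }E_n\cap\Omega_n.
\end{equation}

Fix $\eta>0$ and put $k_n=\lfloor\eta^2q(s_n)/(8\pi^2r_n^2)\rfloor$. The hypotheses give $k_n\to\infty$ and $\liminf_na_nk_n>0$. Cut $[s_n,s_n']$ into $k_n$ intervals on which $c$ has equal integral. The increments of $\int\sqrt c\,dB-\int(b+c/2)\,dt$ over these intervals are independent Gaussian variables of variance at least $(2\pi r_n/\eta)^2$. Whatever its mean, each exceeds $2\pi r_n/\eta$ in modulus with probability greater than $0.3$. With probability tending to one, at least $k_n/4$ of them do so.

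On $\Omega_n$ these are the increments of $\log S$. If moreover $\inf_tS_t\ge\eta$, then $S$ moves by more than $2\pi r_n$ over each such interval $[s,s']$. It then visits two lattice points, so $(s,s']$ contains some $\tau_i$ with $i\ge1$. Consequently
\[
\PP\big(R_n<k_n/4,\ \inf_tS_t\ge\eta\big)\to0.
\]
Together with \eqref{gain} and the convergence $W_n\to0$, this gives $\limsup_n\PP(E_n)\le\PP(\inf_tS_t<\eta)$. It remains to let $\eta\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:counter}
Assume \textbf{(A1)}, and let $\delta$ be as in \textbf{(A2)} with $\liminf_{t\uparrow T}\delta(t)/q(t)=0$. There is a bounded $g\in C^1(\R)$ with $|g'|\le1$ such that, for every semimartingale $\mathsf Y$ on $[0,T]$,
\begin{equation}\label{never}
\PP\big(\text{there is }s<T\text{ such that }L_t\le\mathsf Y_t\le U_t\text{ for all }t\in[s,T)\big)=0.
\end{equation}
In particular, {\rm(H4)} fails, and \eqref{drbsde} has no semimartingale solution for any driver.
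\end{theorem}

\begin{proof}
We choose $s_1,s_2,\ldots<T$ inductively, and set
\[
a_n=4\delta(s_n),\qquad r_n=2^na_n,\qquad G_n(x)=\sum_{1\le k<n}a_k\cos(x/r_k).
\]
The function $G_n$ depends only on the earlier choices. With $s_0=0$, the hypothesis on $\delta$ allows us to take $s_n$ such that
\[
\delta(s_n)\le4^{-n}q(s_n),\qquad\delta(s_n)\le\tfrac18\delta(s_{n-1}),\qquad q(s_n)\big(1+\|G_n''\|_\infty\big)\le\tfrac1n.
\]
Let $g(x)=\sum_{k\ge1}a_k\cos(x/r_k)$. Since $\sum_ka_k<\infty$ and $a_k/r_k=2^{-k}$, the function $g$ is bounded and $C^1$, and $|g'|\le1$, $|G_n'|\le1$. Also $a_nq(s_n)/r_n^2\ge1/4$, so Lemma \ref{lem:osc} applies.

We have $\sum_{k>n}a_k\le\delta(s_n)$. If $L\le\mathsf Y\le U$ on $[s_n,T)$, then on that interval
\[
|\mathsf Y-G_n(S)-a_n\cos(S/r_n)|\le2\delta(s_n)=a_n/2.
\]
The event in \eqref{never} is thus contained in $\liminf_nE_n$, which is null by Fatou's lemma.
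\end{proof}

\begin{remark}\label{rem:put}
Property \eqref{never} is unchanged when a difference of convex functions is added to $g$, because such a function of $S$ is a semimartingale. It therefore holds for $(K-x)^++g-G_n$. The perturbation $g-G_n$ has arbitrarily small $C^1$ norm, so the obstruction occurs arbitrarily close to the put payoff.
\end{remark}

Theorem \ref{thm:lip} also does not extend to payoffs that depend on time.

\begin{proposition}\label{prop:time}
Assume \textbf{(A1)}. There is a bounded Lipschitz function $g$ on $[0,q(0)]\times\R$ such that \eqref{never} holds, for every semimartingale $\mathsf Y$, with $L_t=g(q(t),S_t)$ and $U_t=L_t+q(t)$.
\end{proposition}

\begin{proof}
Let $r_n=8^{-n}q(0)$. Take a Lipschitz function $\chi$ that equals $1$ on $[\frac12,1]$ and vanishes outside $(\frac14,2)$. Put
\[
g(\nu,x)=\sum_{n\ge1}2r_n\,\chi(\nu/r_n)\cos(x/r_n).
\]
The summands are uniformly Lipschitz and are nonzero on disjoint strips, so $g$ is bounded and Lipschitz. Apply Lemma \ref{lem:osc} with $q(s_n)=r_n$, $a_n=2r_n$ and $G_n=0$. On $[s_n,s_n']$ we have $L=a_n\cos(S/r_n)$ and $U-L\le a_n/2$. We conclude as in Theorem \ref{thm:counter}.
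\end{proof}

\section{Applications}\label{sec:app}

Assumptions \textbf{(A1)}--\textbf{(A3)} remain in force.

\subsection{American game options with Lipschitz payoffs}
Theorems \ref{thm:lip} and \ref{thm:counter} together give the announced threshold.

\begin{corollary}\label{cor:main}
The DRBSDE \eqref{drbsde} is solvable for every Lipschitz payoff $g$ if and only if
\[
\liminf_{t\uparrow T}\ \delta(t)\Big/\int_t^Tc_s\,ds>0.
\]
\end{corollary}

Suppose for example that $c$ is constant. The penalty $K(1-e^{-r(T-t)})$ with $K,r>0$, which is the interest on a notional over the remaining life of the contract, works for all Lipschitz payoffs. The penalty $(T-t)/\log(eT/(T-t))$ does not. Time-inhomogeneity matters: if $c_t=(T-t)^{-1/2}$, then the penalty $T-t$ is already too small.

Any price process of the option lies between $L$ and $U$. For the payoffs of Theorem \ref{thm:counter} and Remark \ref{rem:put}, it is therefore not a semimartingale on $[0,T]$, whichever linear or nonlinear expectation is used to define it.

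\subsection{Sobolev payoffs at the critical penalty}

\begin{corollary}\label{cor:sob}
Suppose that $C_0^{-1}q\le\delta\le C_0q$ for some constant $C_0$. For continuous payoffs with compact support in $(0,\infty)$, the following hold.
\begin{itemize}
\item[(i)] Condition $\mathbf{(M_1)}$ holds if and only if $g\in W^{1,2}$.
\item[(ii)] The DRBSDE \eqref{drbsde} is solvable for every $g\in W^{1,4}$.
\item[(iii)] It is not solvable for some $g\in\bigcap_{1\le r<4}W^{1,r}$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For $\eta>0$ we have $\int_0^Tc_t\Theta_g(\eta q(t))\,dt=\eta^{-1}\int_0^{\eta q(0)}\Theta_g$. The claim follows from Theorem \ref{thm:crit}(ii) and Lemma \ref{lem:string}(iii),(iv).

(ii) Since $\mathbf{(M_2)}$ is preserved when $\delta$ increases, we may take $\delta=q/C_0$. Write $r_j=\sqrt{q_j}$, $\mu_j=|h''_{\delta_j}|$ and $\phi_j(y)=r_j\mu_j(I(y,r_j))$. Let $G=1+\mathcal M(|g'|^2)$, which is locally square integrable. By Lemma \ref{lem:string}(v), for every $x$,
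\[
\int_{I(x,r_j)}\sum_{k\ge j}\phi_k\le2\sum_{k\ge j}q_k\mu_k\big(I(x,2r_j)\big)\le C\Big(\int_{I(x,6r_j)}|g'|^2+r_j^3\Big)\le C\int_{I(x,r_j)}G.
\]
Integrating against $r_j\mu_j(dx)$ gives $\int\phi_j\sum_{k\ge j}\phi_k\le C\int\phi_jG$. Hence every partial sum $\phi=\sum_{j\le n}\phi_j$ satisfies $\int\phi^2\le C\int\phi G$. The partial sums are bounded functions supported in a fixed bounded set. By the Cauchy--Schwarz inequality they are bounded in $L^2$, and Theorem \ref{thm:crit}(i) applies.

(iii) For $m\ge1$, let $x_m=1+2^{-m}$, $I_m=[x_m,x_m+2^{-m}]$ and $\beta_m=2^{m/4}$. Choose a large $n_m\in2^{m+1}\pi\mathbb N$ and put $a_m=\beta_m/n_m$. Define
\[
g(x)=a_m\big(1-\cos(n_m(x-x_m))\big)\quad\text{on }I_m,
\]
and $g=0$ elsewhere. The pieces vanish at the endpoints of the $I_m$, and $a_m\to0$. Also $\int|g'|^r\le\sum_m2^{-m}\beta_m^r<\infty$ for $r<4$. So $g$ belongs to all the stated spaces.

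Fix $m$, and let $j$ be the first index with $C_0q_j\le a_m$. For $n_m$ large enough we have
\[
\delta_j\le a_m,\qquad q_j\ge a_m/(2C_0),\qquad 8\pi/n_m\le\sqrt{q_j}\le2^{-m-1}.
\]
Write $h=h_{\delta_j}$ and $\omega(x)=\cos(n_m(x-x_m))$. Let $P\subset I_m$ be an open period between consecutive zeros of $g$. The function $1-\omega$ and its derivative vanish at the endpoints of $P$, so
\[
2|h''|(P)\ge\Big|\int_P(1-\omega)\,dh''\Big|=n_m^2\Big|\int_Ph\,\omega\Big|\ge n_m(\pi a_m-2\delta_j)\ge\beta_m.
\]
For $y\in I_m$, the interval $I(y,\sqrt{q_j})$ contains at least $n_m\sqrt{q_j}/(4\pi)$ such periods. Hence $\CC_{g,\delta}\ge q_jn_m\beta_m/(8\pi)\ge\beta_m^2/(16\pi C_0)$ on $I_m$. Since $\sum_m2^{-m}\beta_m^4=\infty$, we get $\CC_{g,\delta}\notin L^2$, and Theorem \ref{thm:crit}(i) applies.
\end{proof}

\subsection{H\"older payoffs}
For $a\in(1,2)$, the notation $g\in C^a$ means that $g'$ is H\"older continuous of order $a-1$.

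\begin{corollary}\label{cor:hold}
Let $a\in(0,2)\setminus\{1\}$. The DRBSDE \eqref{drbsde} is solvable for every $g\in C^a$ with compact support in $(0,\infty)$ if and only if
\[
\int_0^Tc_t\,\delta(t)^{1-2/a}\,dt<\infty.
\]
\end{corollary}

\begin{proof}
Suppose that the integral is finite. By monotonicity, $\sum_jq_j\delta_{j+2}^{1-2/a}<\infty$. For $\varepsilon\le\delta_0$, convolve $g$ with an even mollifier at scale $(\varepsilon/C)^{1/a}$ and add $\varepsilon/2$. For $C$ large, the resulting function $u^\varepsilon$ is constant on each side of a fixed compact interval in $(0,\infty)$, and
\[
g\le u^\varepsilon\le g+\varepsilon,\qquad\|(u^\varepsilon)''\|_\infty\le C'\varepsilon^{1-2/a}.
\]
Let $u_j=u^{\varepsilon_j}$, where $\varepsilon_j$ is the largest integer power of $2$ not exceeding $\delta_{j+1}$. Then $\sum_j\|u_{j+1}-u_j\|_\infty\le2\delta_0$. For $\mu_j=|u_j''|+|u_{j+1}''|$, the function $\CC^\mu$ is bounded and has bounded support. Proposition \ref{prop:lt}(i) and Lemma \ref{lem:glue}(b) give $\mathbf{(M_2)}$.

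Conversely, let $g$ be the Weierstrass function $\sum_{k\ge0}2^{-ak}\cos(2^kx)$ multiplied by a smooth cutoff that has compact support in $(0,\infty)$ and equals $1$ on $[2\pi,4\pi]$. Since $a\neq1$, we have $g\in C^a$. For $n=2^k$,
\[
2\Theta_g(\varepsilon)\ge\int_{2\pi}^{4\pi}(1-\cos nx)\,h_\varepsilon''(dx)=n^2\int_{2\pi}^{4\pi}h_\varepsilon(x)\cos nx\,dx\ge n^2(\pi n^{-a}-2\varepsilon).
\]
For $\varepsilon\le1$, take the largest such $n$ with $n^{-a}\ge\varepsilon$. This gives $\Theta_g(\varepsilon)\ge\varepsilon^{1-2/a}/C$. If the integral diverges, then even $\mathbf{(M_1)}$ fails, by Theorem \ref{thm:crit}(ii).
\end{proof}

For the penalties $\delta=q^\rho$, the condition of Corollary \ref{cor:hold} is the strict inequality $\rho<a/(2-a)$. For Lipschitz payoffs, Corollary \ref{cor:main} gives $\rho\le1$. Among these classes, the Lipschitz class is the only one for which the critical exponent is allowed.

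\section{Perspective}\label{sec:persp}

We leave three questions open. The first is to characterize, for a given payoff, the existence of a semimartingale between the barriers with no integrability at all. Theorem \ref{thm:crit} suggests the condition that $\CC_{g,\delta}$ be finite almost everywhere on $(0,\infty)$. The second concerns several assets, especially when the covariance matrix changes shape over time, since our use of taut strings and local times is one-dimensional. The third is to find the threshold in pure jump models of infinite variation, where the remaining Gaussian variance is no longer available as a clock.

\end{document}
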